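# Blockwise Bootstrap of Uniformly Mixing Sequences in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mean of $n$ observations from a bounded stationary sequence in $\mathbb R^d$, where $d$ may grow with $n$. The only dependence assumption is that the $\phi$-mixing coefficients are summable. Suppose first that the eigenvalues of the long-run covariance matrix are bounded away from zero. Then, up to powers of $\log n$, the normal approximation over rectangles has error $(\log^3 d/n)^{1/2}$, which is the optimal order for independent data. Again up to powers of $\log n$, the block bootstrap estimates the law of the largest absolute coordinate consistently in probability when the block length satisfies $\log d\ll l\ll n/\log^2 d$. If only the long-run variances are bounded below, consistency holds for $\log^7d\ll n$ and $\log^2d\ll l\ll n/\log^2d$, with the same proviso. In both settings, 1-dependent examples show that neither restriction on $l$ can be removed. As an application, the bootstrap is valid for the supremum of the $p$-variate empirical process, over sets where the limiting variance is bounded below, when $l\asymp n^{1/3}$ and $p=o(n^{1/7}/\log^3n)$.

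*Keywords:* Block bootstrap, high-dimensional central limit theorem, multivariate empirical process, $\phi$-mixing sequences

## 1. Introduction

The block bootstrap of Künsch (1989) resamples $k$ blocks of $l$ consecutive observations from a series of length $n=kl$. Bühlmann (1994) proved its validity for the $p$-variate empirical process under an $\alpha$-mixing rate which must be faster when $p$ is larger. Kim, Shin and Song (2001) used instead the single condition $\sum\phi(m)<\infty$, and concluded that $\phi$-mixing separates dimension from dependence. Their dimension is fixed, however, so the limit theorem does not show what it costs. The quantitative question is whether a sequence with $\sum\phi(m)<\infty$ tolerates as many coordinates as an independent one, and if so with which block lengths.

For independent vectors in $\mathbb R^d$, Chernozhukov, Chetverikov and Kato (2017) proved normal approximation over rectangles when $\log^7(dn)=o(n)$. For bounded vectors with nondegenerate covariance the error is $(\log^3d/n)^{1/2}$ up to a factor $\log n$ (Chernozhukov, Chetverikov and Koike, 2023), and this order is optimal (Fang and Koike, 2021). Sharp bounds without covariance restrictions were found recently by Aronow and Lopatto (2026) and Chernozhukov et al. (2026).

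Much less is known under mixing. Chernozhukov, Chetverikov and Kato (2019) treat a block multiplier bootstrap for $\beta$-mixing data. Chang, Chen and Wu (2024) assume that the $\alpha$-mixing coefficients decay like $\exp(-cm^\gamma)$, and their bound contains the term $n^{-1/9}\log^{7/6}d$. Rates near $n^{-1/2}$ are available for $m$-dependent data (Bong, Kuchibhotla and Rinaldo, 2023) and under physical dependence (arXiv:2612.26982), a condition which is not comparable with mixing. Even for $d=1$, the $n^{-1/2}$ bound of Rio (1996) assumes $\sum m\phi(m)<\infty$.

We show that, for bounded data with nondegenerate long-run covariance, the condition of Kim, Shin and Song gives the rate of the independent case up to powers of $\log n$. To the same accuracy we determine the block lengths for which the bootstrap is consistent. As far as we know, this range was not known even for 1-dependent data. It shrinks to $l\approx n^{1/3}$ when $\log d$ approaches $n^{1/3}$. Thus the classical block length works essentially as far as the central limit theorem for independent data does.

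Section 2 states the results. Section 3 gives the technical lemmas and the proofs.

## 2. Preliminaries and statement of the main results

For each $n\ge3$ let $\{X_t\}_{t\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^d$. Both $d$ and the law of the sequence may depend on $n$. Let $\phi(m)$ be the supremum of $|P(E'\mid E)-P(E')|$ over all $t$, all non-null $E\in\sigma(X_s:s\le t)$ and all $E'\in\sigma(X_s:s\ge t+m)$. We write $|\cdot|$ for the largest absolute entry of a vector, matrix or array. Assume

$$EX_t=0,\qquad |X_t|\le1,\qquad \sum_{m\ge1}\phi(m)\le A. \tag{2.1}$$

The long-run covariance matrix $\Sigma=\sum_{m\in\mathbb Z}EX_0X_m'$ then exists, and $|\Sigma|\le1+4A$. We always assume

$$\Sigma_{jj}\ge v,\qquad j=1,\dots,d. \tag{2.2}$$

Here $A\ge1$ and $v>0$ do not depend on $n$. For the sharpest results we also assume that, for some $0<\sigma\le 1$,

$$\Sigma\succeq\sigma^2I. \tag{2.3}$$

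Put

$$L=\log n,\qquad D=\log(dn),\qquad W_n=n^{-1/2}\sum_{t=1}^nX_t,\qquad W\sim N(0,\Sigma).$$

The letter $R$ denotes a product of closed, possibly unbounded, intervals.

**Theorem 1.** *Assume (2.1) and (2.2), and let $\rho_n=\sup_R|P(W_n\in R)-P(W\in R)|$. There is a constant $C$, depending only on $A$ and $v$, such that*

$$\rho_n\le CL^{4/3}\Big(\frac{D^7}{n}\Big)^{1/6}.$$

*If (2.3) also holds, then*

$$\rho_n\le\frac{CL^4}{\sigma^2}\Big(\frac{D^3}{n}\Big)^{1/2}.$$

To define the bootstrap, let $n=kl$ with $k\ge2$. Let $\tau_1,\dots,\tau_k$ be uniform on $\{0,\dots,n-l\}$, independent of each other and of the data. Künsch's resampled mean, centered at its bootstrap expectation and scaled by $\sqrt n$, is

$$W_n^*=n^{-1/2}\sum_{t=1}^n\omega_tX_t,\qquad \omega_t=\sum_{i=1}^k\big\{1_{[\tau_i<t\le\tau_i+l]}-P(\tau_i<t\le\tau_i+l)\big\}.$$

We write $P^*$ for probability given the data. For nonrandom $\lambda_j>0$ let $T_n=\max_j\lambda_j|W_{nj}|$ and $T_n^*=\max_j\lambda_j|W^*_{nj}|$.

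**Theorem 2.** *Assume (2.1), (2.2) and one of the following conditions.*

*(a) Condition (2.3) holds with a fixed $\sigma$, $\;DL^7=o(l)$ and $\;lD^2L^7=o(n)$.*

*(b) $D^7L^{14}=o(n)$, $\;D^2L^4=o(l)$ and $\;lD^2=o(n)$.*

*Then $\sup_RE|P^*(W_n^*\in R)-P(W_n\in R)|\to0$. Moreover, for any choice of the $\lambda_j$,*

$$\sup_x|P^*(T_n^*\le x)-P(T_n\le x)|\to0\quad\text{in probability}. \tag{2.4}$$

For $l\asymp n^{1/3}$, the growth conditions in (a) reduce to $\log d=o(n^{1/3}/\log^7n)$. The next result shows that the restrictions on $l$ are the right ones, apart from powers of $\log n$. In it, the $\xi$'s and $\zeta$'s are independent uniform signs.

**Theorem 3.** *Let $d\to\infty$, $l=o(n)$ and $\lambda_j\equiv1$.*

*(a) Let $X_{tj}=(2\xi_{tj}+\xi_{t-1,j})/3$, so that $\Sigma=I$. If $L^2\log^3d=o(n)$ and (2.4) holds, then $\log d=o(l)$ and $l\log^2d=o(n)$.*

*(b) Let $d=d_0^2$ and $X_{t,(i,j)}=(\xi_{ti}+\zeta_{tj}-\zeta_{t-1,j})/3$ for $i,j\le d_0$, so that (2.2) holds with $v=1/9$. If $D^7L^{14}=o(n)$ and (2.4) holds, then $\log^2d=o(l)$.*

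We now return to the empirical process. Let $\{Y_t\}$ be stationary in $[0,1]^p$, with uniform marginals, distribution function $G$ and $\sum\phi(m)\le A$. Write

$$W_n(u)=n^{-1/2}\sum_{t=1}^n\{1_{[Y_t\le u]}-G(u)\},\qquad W_n^*(u)=n^{-1/2}\sum_{t=1}^n\omega_t1_{[Y_t\le u]}.$$

**Corollary 1.** *Let $p$ depend on $n$. Let $\mathcal U_n\subset[0,1]^p$ be a nonempty countable set on which the long-run variance of $1_{[Y_t\le u]}$ is at least $v$. Suppose that condition (b) of Theorem 2 holds with $D=p\log(np)$. Then (2.4) holds for $T_n=\sup_{\mathcal U_n}|W_n(u)|$ and $T_n^*=\sup_{\mathcal U_n}|W_n^*(u)|$. In particular it holds if $l\asymp n^{1/3}$ and $p=o(n^{1/7}/\log^3n)$.*

The mixing condition is the same in every dimension, and it enters the bounds only through $A$. In contrast with the theorem of Kim, Shin and Song, the convergence here is in probability. We do not claim that the powers of $L$ are optimal, nor the exponent $7$ obtained without (2.3).

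## 3. Proofs and Technical Lemmas

The key estimate is Lemma 3.2. It says that conditioning on the past changes the second moment of a future sum by only $O(\log n)$. A term-by-term estimate of this change leads to $\sum m\phi(m)$, whereas applying the mixing inequality to whole dyadic blocks leads to $\sum\phi(m)$.

The estimate is then used in a Lindeberg argument, together with a martingale approximation (Gordin, 1969) and a perturbed test function (Kushner, 1984). Smoothing by the Gaussian summands follows Kuchibhotla and Rinaldo (2020) and Lopes (2022). Combining it with a piecewise linear test function follows Chernozhukov, Chetverikov and Koike (2023).

Constants $C,c>0$ do not depend on $n$ or on the dimension. For a rectangle $R=\prod_{j\le N}[a_j^-,a_j^+]\ne\mathbb R^N$ put

$$\psi(x)=\max_j\max(x_j-a_j^+,\;a_j^--x_j),$$

so that $R=\{\psi\le0\}$. We use Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). It states that if $Z$ is a centered Gaussian vector whose variances are all at least $s^2$, then for every $r$ and every $\varepsilon>0$,

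$$P\{r<\psi(Z)\le r+\varepsilon\}\le C\varepsilon s^{-1}\sqrt{\log(2N)}. \tag{3.1}$$

In the first two lemmas, $Y_t$ and $Y_t'$ are two coordinates of a sequence which satisfies (2.1) but need not be stationary. Their sums over an interval $I$ are $S_I$ and $S_I'$. The symbol $E_t$ denotes expectation given the sequence up to time $t$. Recall that if $Z$ depends only on times $\ge t+g$, then

$$|E_tZ-EZ|\le2\phi(g)\|Z\|_\infty. \tag{3.2}$$

**Lemma 3.1.** *Let $I,J\subset[t+g,\infty)$ be intervals of at most $m$ integers, where $g\ge1$, and let $\lambda\ge1$. Then $E_t|S_I|\le C\sqrt m$ and*

$$|E_tS_I|\le C\sqrt m\,\{\phi(g)\sqrt\lambda+e^{-\lambda}\},\qquad |E_tS_IS_J'-ES_IS_J'|\le Cm\{\phi(g)\lambda+e^{-\lambda}\}.$$

**Proof.** By (3.2), $|E_s\sum_{u\in I,\,u>s}Y_u|\le2A$ for every $s$. Hence the martingale $E_sS_I$, started at $s=\min I-1$, has initial value at most $2A$ in absolute value and increments at most $1+4A$. Azuma's inequality gives

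$$E_t1_{[|S_I|>x\sqrt m]}\le Ce^{-cx^2},$$

which proves the first bound. For the others, truncate $S_I$ at $C\sqrt{m\lambda}$ and $S_IS_J'$ at $Cm\lambda$. Apply (3.2) to the truncated variables and the tail bound to the remainders. □

**Lemma 3.2.** *(a) If $I$ and $J$ are adjacent finite intervals and one of them has at most $n$ elements, then $|ES_IS_J'|\le CL$.*

*(b) For $0\le t\le n$, $\;|E_tS_{(t,n]}S'_{(t,n]}-ES_{(t,n]}S'_{(t,n]}|\le CL$.*

**Proof.** Since $\phi$ is nonincreasing, $\sum_{h\ge0}2^h\phi(2^h)\le2A$.

(a) Let $I$ end at $u$ and $J$ begin at $u+1$. Split them into the pieces

$$I_i=\{s\in I:2^i\le u+1-s<2^{i+1}\},\qquad J_j=\{s\in J:2^j\le s-u<2^{j+1}\}.$$

These two pieces are at distance at least $2^h$, where $h=\max(i,j)$. Condition on the sequence up to the end of $I_i$ and use Lemma 3.1 with $\lambda=2(h+1)$. This gives

$$|ES_{I_i}S'_{J_j}|\le C2^{(i+j)/2}\{\phi(2^h)\sqrt{h+1}+4^{-h}\}.$$

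For nonempty pieces $\min(i,j)\le\log_2n$. The sum over $i,j$ is therefore at most

$$C\sum_h2^h\min(1,n2^{-h})^{1/2}\{\phi(2^h)\sqrt{h+1}+4^{-h}\}\le C\sqrt L .$$

(b) Split $(t,n]$ into the pieces $J_j$, with $u=t$, and take $\lambda=2L$. If $|i-j|\le1$ and $h=\min(i,j)$, Lemma 3.1 gives

$$|E_tS_{J_i}S'_{J_j}-ES_{J_i}S'_{J_j}|\le C2^h\{\phi(2^h)L+n^{-2}\}.$$

If $j\ge i+2$, the pieces are at distance at least $2^{j-1}$. Conditioning up to the end of $J_i$ gives

$$|E_tS_{J_i}S'_{J_j}|\le C2^{(i+j)/2}\{\phi(2^{j-1})\sqrt L+n^{-2}\},$$

and the same bound holds for $ES_{J_i}S'_{J_j}$. The case $i\ge j+2$ is symmetric. Summing over $i,j\le\log_2n$ proves (b). □

**Lemma 3.3.** *Let $\{X_t\}$ be stationary and satisfy (2.1). If the real sequences $a$ and $\tilde a$ vanish outside $[1,n]$, then*

$$\Big|\operatorname{Cov}\Big(\sum_ta_tX_t,\sum_t\tilde a_tX_t\Big)-\Big(\sum_ta_t\tilde a_t\Big)\Sigma\Big|\le CL\max_t|\tilde a_t|\sum_u|a_{u+1}-a_u|.$$

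**Proof.** The matrix on the left is $\sum_s\tilde a_s\sum_{t\in\mathbb Z}(a_t-a_s)EX_tX_s'$, and the series converges absolutely. Substitute

$$a_t-a_s=\sum_u(a_{u+1}-a_u)\big(1_{[s\le u<t]}-1_{[t\le u<s]}\big).$$

For each $u\in[0,n]$, the coefficient of $a_{u+1}-a_u$ is a difference of two limits of covariances between sums over adjacent intervals. In each covariance, one sum carries the weights $\tilde a_s$ and has at most $n$ terms. Multiplication by nonrandom numbers in $[-1,1]$ preserves (2.1), so Lemma 3.2(a) applies after division by $\max|\tilde a_t|$. □

In the next two lemmas the dimension is $N$ and $D=\log(Nn)$. For $r\in\mathbb R$ and $0<w\le n$ define

$$f_r(x)=\frac1w\int_r^{r+w}1_{[\psi(x)\le u]}\,du,\qquad U(x,Q)=Ef_r(x+Z_Q),\quad Z_Q\sim N(0,Q).$$

Let $\|\nabla^qU\|_1$ be the sum of the absolute values of all partial derivatives of order $q$ in $x$. The following is a localized form of a standard derivative bound; compare Fang and Koike (2021).

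**Lemma 3.4.** *If $Q\succeq s^2I$ with $s\ge1$, then for $1\le q\le6$,*

$$\|\nabla^qU(x,Q)\|_1\le\frac Cw\Big(\frac{L\sqrt D}{s}\Big)^{q-1}\Big[P\{r<\psi(x+Z_Q)\le r+w\}+n^{-2}\Big].$$

**Proof.** By averaging over a Gaussian vector with covariance $Q-s^2I$, we may take $Q=s^2I$. Then $U=w^{-1}\int_r^{r+w}F_u\,du$, where

$$F_u=\prod_jg_j,\qquad g_j=P(a_j^--u\le x_j+sZ\le a_j^++u),$$

and $Z$ is standard normal. If one of these intervals is empty or a point, $F_u$ vanishes identically in $x$. Otherwise all $g_j$ are positive.

The derivative $g_j^{(q)}$ in $x_j$ is $s^{-q}$ times a difference of two terms. Each is a Hermite polynomial of degree $q-1$ times the normal density, evaluated at a standardized endpoint. Also, $s\,\partial_ug_j$ is the sum of the normal densities at these endpoints. Treating separately the endpoints of absolute value above $4\sqrt D$, we obtain

$$|g_j^{(q)}|\le C(\sqrt D/s)^{q-1}\{\partial_ug_j+(Nn)^{-4}\}. \tag{3.3}$$

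On the other hand, $s^qg_j^{(q)}$ is the integral of the Hermite polynomial of degree $q$ over a set of Gaussian measure $g_j$. This polynomial has mean zero, so

$$|g_j^{(q)}|\le Cs^{-q}y\log^{q/2}(e/y),\qquad y=\min(g_j,1-g_j).$$

If $g_j\ge1/2$, this gives $|g_j^{(q)}|/g_j\le C(\sqrt D/s)^q\{\log(1/g_j)+1/N\}$. If $g_j<1/2$, it gives $|g_j^{(q)}|/g_j\le Cs^{-q}\log^q(1/g_j)$. With $H_i=\sum_{j\ne i}\log(1/g_j)$, it follows that

$$\sum_{j\ne i}|g_j^{(q)}|/g_j\le C(\sqrt D/s)^q(1+H_i)^q. \tag{3.4}$$

Each derivative of $F_u$ is a product over coordinates. Apply (3.3) to one differentiated factor, with index $i$, and (3.4) to the others. Then

$$\begin{aligned}\|\nabla^qF_u\|_1&\le C(\sqrt D/s)^{q-1}\sum_i\{\partial_ug_i+(Nn)^{-4}\}e^{-H_i}(1+H_i)^{q-1}\\&\le C(\sqrt D/s)^{q-1}\big[\{1+\log(1/F_u)\}^{q-1}\partial_uF_u+n^{-4}\big].\end{aligned}$$

Now integrate in $u$. With $\pi=F_{r+w}-F_r$, the first term in brackets contributes at most

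$$\int_0^\pi\{1+\log(1/y)\}^{q-1}dy\le CL^{q-1}(\pi+n^{-2}).$$

The second contributes $wn^{-4}\le n^{-2}$. □

The next lemma covers the original sum and the bootstrap sum at once.

**Lemma 3.5.** *Let $Y_1,\dots,Y_n$ be vectors in $\mathbb R^N$ satisfying (2.1), not necessarily stationary, and let $S_I=\sum_{t\in I}Y_t$. Let $Q_0,\dots,Q_n$ be nonrandom positive semidefinite matrices with $Q_n=0$. Suppose that, for some $l\in\{1,\dots,n\}$, $A_1\ge1$, $0<\sigma\le1$, $b\ge0$ and $v>0$:*

*(i) $|Q_{t-1}-Q_t|\le A_1$, and $|\operatorname{Cov}S_{(t,u]}-(Q_t-Q_u)|\le A_1L$ whenever $0\le u-t\le l$;*

*(ii) $Q_t+bI\succeq\sigma^2(n-t)I$ for all $t$;*

*(iii) the diagonal entries of $Q_0$ are at least $vn$.*

*Then, with $C$ depending only on $A$ and $A_1$,*

$$\sup_R|P(S_{(0,n]}\in R)-P(Z_{Q_0}\in R)|\le\frac C{\sqrt v}\Big\{\frac{L^4D^{3/2}}{\sigma^2\sqrt n}+\frac{L^2D}{\sigma l}+D\sqrt{\frac bn}\Big\}.$$

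**Proof.** *Step 1: a bounded corrector.* Extend the sequence by zeros, so that $E_0=E$. Put

$$M_t=E_tS_{(0,n]},\qquad \delta_t=M_t-M_{t-1},\qquad V_t=E_t(M_n-M_t)(M_n-M_t)'.$$

As in Lemma 3.1, $|E_tS_{(t,n]}|\le2A$ and $|\delta_t|\le1+4A$. Thus Lemma 3.2(b) gives $|V_t-\operatorname{Cov}S_{(t,n]}|\le CL$.

Let $B_t=\operatorname{Cov}S_{(t,n]}-Q_t$. By (i) and Lemma 3.2(a), $|B_t-B_u|\le CL$ whenever $0\le u-t\le l$. Let $t^+$ be the least integer $\ge t$ which is congruent to $n$ modulo $l$, and define

$$\Psi_t=V_t-Q_t-B_{t^+}.$$

Then $|\Psi_t|\le CL$. Since $V_{t-1}=E_{t-1}(\delta_t\delta_t'+V_t)$, we have

$$E_{t-1}(\delta_t\delta_t'+Q_t-Q_{t-1}+\Psi_t-\Psi_{t-1})=e_t,\qquad e_t=B_{(t-1)^+}-B_{t^+}. \tag{3.5}$$

Here $|e_t|\le CL$, and $e_t=0$ unless $n-t+1$ is a multiple of $l$.

*Step 2: interpolation.* Fix $R$, and a width $w\le n$ to be chosen later. Let $b_0=b+L^2D$. For $1\le t\le n$ and $0\le\theta\le1$ put

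$$x_{t,\theta}=M_{t-1}+\theta\delta_t,\qquad Q_{t,\theta}=b_0I+Q_{t-1}+\theta^2(Q_t-Q_{t-1}).$$

Let $Z_{t,\theta}$ be the sum of $x_{t,\theta}$ and an independent $N(0,Q_{t,\theta})$ vector. In particular, $Z_{1,0}\sim N(0,Q_0+b_0I)$. Define

$$\kappa=n^{-2}+\sup_{t,\theta,r}P\{r<\psi(Z_{t,\theta})\le r+w\}.$$

By (ii), $Q_{t,\theta}\succeq s_t^2I$ with $s_t^2=\sigma^2(n-t)+L^2D$. Let $\Lambda_t=L\sqrt D/s_t\le1$. Lemma 3.4 gives

$$E\|\nabla^qU(x_{t,\theta},Q_{t,\theta})\|_1\le C\kappa w^{-1}\Lambda_t^{q-1},\qquad 1\le q\le6. \tag{3.6}$$

Consider the perturbed test function

$$H_t=U(M_t,b_0I+Q_t)+\tfrac12\langle\nabla^2U(M_t,b_0I+Q_t),\Psi_t\rangle,$$

where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Let $h(\theta)=U(x_{t,\theta},Q_{t,\theta})$. By the heat equation, $\partial U/\partial Q=\frac12\nabla^2U$. Therefore, with derivatives of $U$ taken at $\theta=0$,

$$h'(0)=\langle\nabla U,\delta_t\rangle,\qquad h''(0)=\langle\nabla^2U,\delta_t\delta_t'+Q_t-Q_{t-1}\rangle.$$

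The third derivative $h'''$ involves only derivatives of $U$ of orders 3 to 6, paired with arrays bounded by $C$. The $\theta$-derivative of $\langle\nabla^2U(x_{t,\theta},Q_{t,\theta}),\Psi_t\rangle$ involves orders 3 and 4, paired with arrays bounded by $CL$.

Expand $h$ to second order and the correction term to order zero, both with integral remainder. Using $E_{t-1}\delta_t=0$, (3.5) and (3.6), we get

$$|EH_t-EH_{t-1}|\le C\kappa w^{-1}\big(L\Lambda_t^2+|e_t|\Lambda_t\big).$$

Now $\sum_tL\Lambda_t^2\le CL^4D/\sigma^2$. If $n-t+1=il$, then $s_t^2\ge\sigma^2il$, and so

$$\sum_t|e_t|\Lambda_t\le CL^2\sqrt{nD}/(\sigma l).$$

By (3.6), the correction term in each $H_t$ has expected absolute value at most $CL\kappa/w$. Also $|Eh(\theta)-Eh(0)|\le C\kappa/w$. Hence, for all $t$, $\theta$ and $r$,

$$|Ef_r(Z_{t,\theta})-Ef_r(Z_{1,0})|\le\frac{C_0\kappa}{w}\Big\{\frac{L^4D}{\sigma^2}+\frac{L^2\sqrt{nD}}{\sigma l}\Big\}, \tag{3.7}$$

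where $C_0$ does not depend on $w$.

*Step 3: bounding $\kappa$.* Take $w$ to be $4C_0$ times the expression in braces. If this exceeds $n$, the lemma is trivial, because $v\le A_1$. Otherwise the right side of (3.7) is $\kappa/4$. We have

$$1_{[r<\psi\le r+w]}\le f_{r+w}-f_{r-w}\le1_{[r-w<\psi\le r+2w]}.$$

Thus (3.7) and (3.1) give $\kappa\le n^{-2}+Cw\sqrt{D/(vn)}+\kappa/2$. Consequently $\kappa\le Cw\sqrt{D/(vn)}$.

The vectors $Z_{n,1}$ and $Z_{1,0}$ are obtained from $S_{(0,n]}$ and $Z_{Q_0}$ by adding $N(0,b_0I)$ noise. The noise has norm at most $u_0=C\sqrt{b_0D}$ with probability at least $1-1/n$. Apply (3.7) at $(t,\theta)=(n,1)$, with $r=u_0$ and with $r=-u_0-w$, and then use (3.1). This yields

$$|P(S_{(0,n]}\in R)-P(Z_{Q_0}\in R)|\le C(w+u_0)\sqrt{D/(vn)}+2/n,$$

which implies the assertion. □

**Proof of Theorem 1.** Apply Lemma 3.5 with $Y_t=X_t$, $Q_t=(n-t)\Sigma$ and $l=n$. Condition (i) follows from Lemma 3.3 with $a=\tilde a=1_{(t,u]}$. Under (2.3) take $b=0$.

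In general, (ii) holds with $b=\sigma^2n$ for every $\sigma\in(0,1]$. Choose $\sigma^3=L^4\sqrt{D/n}$. If this exceeds 1, the claimed bound is trivial. □

For the bootstrap we use two independent copies $\omega,\tilde\omega$ of the weights. This reduces a conditional limit theorem to an unconditional one; see Bücher and Kojadinovic (2019). Let

$$\Gamma_t=\sum_{t<u\le n}(\omega_u,\tilde\omega_u)'(\omega_u,\tilde\omega_u),$$

which is a $2\times2$ matrix.

**Lemma 3.6.** *(a) With probability tending to one, both weight sequences are bounded by $CL$ and have total variation at most $CL$ on every interval of length $l$.*

*(b) If $l\le m\le n$, then $E|\Gamma_{n-m}-mI|^2\le Clm$.*

*(c) With probability tending to one, $\Gamma_t+l\lceil L\rceil I\succeq\frac14(n-t)I$ for all $t$.*

**Proof.** (a) The number of $\tau_i$ in an interval of $l$ integers is binomial with mean at most 2. By a union bound, all these numbers are at most $CL$ with probability tending to one. The centering term in $\omega_t$ is bounded by 2 and has total variation at most 4.

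(b) Put $t=n-m$ and $\pi_u=P(\tau_1<u\le\tau_1+l)\le2/k$. We have $E\omega_u^2=k\pi_u(1-\pi_u)$. This equals $1+O(1/k)$ except for at most $2l$ values of $u$, where it is $O(1)$. Hence $E\Gamma_t=(m+O(l))I$.

The entries of $\Gamma_t$ are double sums, over the starting points, of the kernel

$$K(s,s')=\sum_{u>t}\big(1_{[s<u\le s+l]}-\pi_u\big)\big(1_{[s'<u\le s'+l]}-\pi_u\big).$$

This is the doubly centered version of a function bounded by $l\,1_{[|s-s'|<l,\;s>t-l]}$. Thus $EK(\tau_1,\tau_2)^2\le Cl^2m/(nk)$, and the terms with distinct starting variables have total variance at most $Clm$. Finally,

$$K(s,s)\le2l\,1_{[s>t-l]}+8m/k^2,$$

so $\sum_iK(\tau_i,\tau_i)$ also has variance at most $Clm$.

(c) By (b) and Chebyshev's inequality, with probability $1-O(1/L)$ we have $\Gamma_{n-m}\succeq(m/2)I$ simultaneously for all $m=2^il\lceil L\rceil\le n$, $i\ge 0$. The assertion follows because $\Gamma_{n-m}$ increases with $m$. □

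**Proof of Theorem 2.** Let $\widetilde W_n^*$ be the bootstrap vector formed with $\tilde\omega$. Condition on weights for which Lemma 3.6(a) and (c) hold and $\Gamma_0\succeq(n/2)I$. These events have probability tending to one. Let $\beta=CL\ge 1$ bound the weights, and apply Lemma 3.5 in dimension $2d$ with

$$Y_t=\beta^{-1}(\omega_tX_t,\tilde\omega_tX_t),\qquad Q_t=\beta^{-2}\,\Gamma_t\otimes\Sigma.$$

Condition (i) holds with a constant $A_1$, by Lemmas 3.3 and 3.6(a). Condition (iii) holds with $v/(2\beta^2)$ in place of $v$. The lemma bounds the distance, over rectangles, between the laws of $(W_n^*,\widetilde W_n^*)$ and $N(0,n^{-1}\Gamma_0\otimes\Sigma)$.

In case (a), condition (ii) holds with $\sigma/(2\beta)$ in place of $\sigma$ and with $b=l\lceil L\rceil/\beta^2$. The distance is at most

$$C\Big\{\frac{L^7D^{3/2}}{\sqrt n}+\frac{L^4D}{l}+D\sqrt{\frac{lL}{n}}\Big\}.$$

This tends to zero, since the conditions of (a) imply $D^3L^{14}=o(n)$.

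In case (b), fix $\varepsilon\in(0,1)$ and take $\sigma=\varepsilon/(DL)$ and $b=\sigma^2n$ in the lemma. The distance is at most

$$C\Big\{\frac{L^7D^{7/2}}{\varepsilon^2\sqrt n}+\frac{L^4D^2}{\varepsilon l}+\varepsilon\Big\}.$$

It therefore tends to zero in this case too.

Let $W,\widetilde W$ be independent $N(0,\Sigma)$ vectors. The Gaussian law above is that of $\{(\Gamma_0/n)^{1/2}\otimes I\}(W,\widetilde W)$. By Lemma 3.6(b), $|(\Gamma_0/n)^{1/2}-I|=O_P(\sqrt{l/n})$. So this vector differs from $(W,\widetilde W)$ by $O_P(\sqrt{lD/n})=o_P(D^{-1/2})$. Averaging over the weights and using (3.1), we obtain

$$\sup_{R,R'}|P(W_n^*\in R,\widetilde W_n^*\in R')-P(W\in R)P(W\in R')|\to0.$$

Given the data, $W_n^*$ and $\widetilde W_n^*$ are independent and identically distributed. Taking $R'=R$ and $R'=\mathbb R^d$ therefore gives

$$\sup_RE\{P^*(W_n^*\in R)-P(W\in R)\}^2\to0.$$

Since $\rho_n\to0$ by Theorem 1, the first assertion follows.

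The law of $\max_j\lambda_j|W_j|$ is continuous. Apply what has been proved to the rectangles defined by its $i/M$ quantiles, $0<i<M$. Monotonicity of distribution functions gives (2.4) on letting $M\to\infty$. □

**Proof of Corollary 1.** Divide $[0,1]$ into $M=4np$ equal intervals. Choose one point of $\mathcal U_n$ in each product cell which meets $\mathcal U_n$. The centered indicators at these points form a vector satisfying (2.1) and (2.2), with $\log(dn)\le CD$. Theorems 1 and 2 apply to this vector.

Let $H$ be the largest number of times $t\le n$ at which one coordinate of $Y_t$ visits one of the intervals. Put $g=\lceil4A\rceil$, so that $\phi(g)\le1/4$. Given the past up to a visit, the probability of another visit at least $g$ steps later, and by time $n$, is at most $\phi(g)+n/M\le1/2$. A union bound gives

$$P(H>gr)\le pM(n/M)2^{-r}=pn2^{-r},\qquad r=1,2,\dots$$

Thus $pH=O_P(D)$.

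Within a cell, $W_n(\cdot)$ varies by at most $(pH+1)/\sqrt n$, and $W_n^*(\cdot)$ by at most $pH\max_t|\omega_t|/\sqrt n$. Both quantities are $O_P(LD/\sqrt n)=o_P(D^{-1/2})$. By Markov's inequality the latter bound also holds under $P^*$, in probability. By (3.1), errors of this size do not affect (2.4). □

**Proof of Theorem 3.** We use the following consequence of Feller (1943). For independent centered summands bounded by $M$, with total variance $B$, the probability that their sum exceeds $x\sqrt B$ is asymptotic to $P(Z>x)$ whenever $x\ge1$ and $x^3M/\sqrt B\to0$. Here $Z$ is standard normal.

Define $x_N$ by $NP(|Z|>x_N)=1$, so that $x_N^2\sim2\log N$. Let $V_1,\dots,V_N$ be independent copies of such a standardized sum, where $N\to\infty$ and $x_N^3M/\sqrt B\to0$. Then

$$x_N\big(\max_j|V_j|-x_N\big)\Longrightarrow\mathsf G,\qquad \frac{\max_j(\pm V_j)}{x_N}\to1\ \text{ in probability}, \tag{3.8}$$

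where $\mathsf G$ has the Gumbel law. Throughout, $\omega_t=0$ outside $[1,n]$.

(a) Let $x=x_d$. Each $W_{nj}$ has variance $1-4/(9n)$, so $x(T_n-x)\Rightarrow\mathsf G$. Given the weights, the $W_{nj}^*$ are independent sums of signs with variance

$$s^2=\frac1n\sum_t\Big(\frac{2\omega_t+\omega_{t+1}}3\Big)^2 .$$

We first find the size of $s^2-1$. Let

$$a_u(t)=\tfrac13\big(2\cdot1_{[u<t\le u+l]}+1_{[u<t+1\le u+l]}\big),\qquad K(u,u')=\langle a_u-Ea_{\tau_1},\,a_{u'}-Ea_{\tau_1}\rangle.$$

Then $\langle a_u,a_u\rangle=l-4/9$ and $K(u,u')=\langle a_u,a_{u'}\rangle+O(l/k)$. Therefore

$$s^2-1=-\frac4{9l}+\frac{\Xi}{n}+O\Big(\frac1k\Big),\qquad \Xi=\sum_{i\ne i'}K(\tau_i,\tau_{i'}). \tag{3.9}$$

The kernel is degenerate, with $|K|\le Cl$ and $\sup_uE|K(u,\tau_1)|\le Cl/k$. For large $k$ we have $K(u,u')\ge cl$ whenever $|u-u'|\le l/2$. Hence $E\Xi=0$ and $E\Xi^2\asymp kl^2$.

Each term of $E\Xi^4$ corresponds to a multigraph with four edges. The term vanishes unless every vertex has degree at least two, and then the number $\nu$ of components is at most two. If there are $\mu$ vertices, integration along a spanning forest bounds the term by $Cl^4k^{\nu-\mu}$. There are at most $Ck^\mu$ such terms, so $E\Xi^4\le Ck^2l^4$. By (3.9) and the Paley–Zygmund inequality,

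$$P\{|s^2-1|\ge c(l^{-1}+k^{-1/2})\}\ge c\quad\text{for large }n. \tag{3.10}$$

By (3.9), $s^2\in[1/2,2]$ with probability tending to one. Lemma 3.6(a) and (3.8) then show that $\mathsf G_n=x(T_n^*/s-x)$ is asymptotically Gumbel, conditionally on the weights. Moreover,

$$x(T_n^*-x)=s\,\mathsf G_n+x^2(s-1).$$

If (2.4) holds, the left side converges in law to $\mathsf G$. Then $x^2(s-1)$ is tight and $s\to1$ in probability. Any limit law of $x^2(s-1)$ leaves the Gumbel law unchanged under convolution. By characteristic functions, it is the point mass at zero. So $(s^2-1)\log d\to0$ in probability, and (3.10) gives $(l^{-1}+k^{-1/2})\log d\to0$. This proves (a).

(b) Suppose that $l\le C\log^2d$ along a subsequence, and let $x=x_{d_0}$. Then $x^3L/\sqrt k\to0$. The $\zeta$ terms telescope in $W_n$, so $x(3T_n-x)\Rightarrow\mathsf G$. In the bootstrap, $3W^*_{n,(i,j)}=y_i+z_j$, where

$$y_i=n^{-1/2}\sum_t\omega_t\xi_{ti},\qquad z_j=n^{-1/2}\sum_t(\omega_t-\omega_{t+1})\zeta_{tj}.$$

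Consequently

$$3T_n^*\ge\max_i|y_i|+\min\{\max_jz_j,\;\max_j(-z_j)\}.$$

By Lemma 3.6(b), the variance of $y_i$ given the weights is $1+O_P(k^{-1/2})$. Hence (3.8) gives $x(\max_i|y_i|-x)\Rightarrow\mathsf G$.

The sequence $(\omega_{t+1}-\omega_t)_t$ is the sum of the $k$ centered vectors $(1_{[t=\tau_i]}-1_{[t=\tau_i+l]})_t$. In its squared norm, the diagonal terms sum to $2k+O(1)$. The other terms have mean zero and total variance $O(k^2/n)$. So the variance of $z_j$ given the weights is $(2+o_P(1))/l$.

By (3.8), the minimum above is at least $x/\sqrt l$ with probability tending to one. Since $x^2/\sqrt l\ge c>0$, the variable $x(3T_n^*-x)$ is asymptotically stochastically larger than $\mathsf G+c$. This contradicts (2.4). □
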